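# Semi-Supervised Non-Negative Matrix Factorization With Impure Labels: A Sharp Quadratic Threshold for Linearly Independent Parts

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Semi-supervised non-negative matrix factorization (NMF) ties each part, or basis vector, to the labeled examples of one class. Such examples are seldom pure: up to a fraction $\delta$ of their mass belongs to other parts. Using them as the basis can leave a relative error of order $\delta$. In this paper, we determine how much of this error can be removed in polynomial time. Suppose that the data have an exact factorization with linearly independent parts and that $\delta<1/2$. We show that one linear program attains relative reconstruction error $\delta^2/(1-2\delta)$, whatever the number of classes and the conditioning. Conversely, for every $\eta>0$ and all sufficiently small $\delta$, attaining $(1-\eta)\delta^2$ is NP-hard. The threshold is therefore $(1+o(1))\delta^2$ as $\delta\to0$. It is the same for the $L_1$, Kullback–Leibler, Hellinger and $L_2/L_1$ losses, each divided by the total mass of the data. When the parts may be dependent, the $L_1$ threshold rises to $\Theta(\delta)$. We also give a convex program for data with outliers, whose guarantee depends on the conditioning and needs a small relative error in the labeled class means.

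**INDEX TERMS** Non-negative matrix factorization, semi-supervised learning, structured normalization, near-separability, hardness of approximation.

## I. INTRODUCTION

Non-negative matrix factorization (NMF, [2]) represents each example as an additive combination of $r$ parts. Finding the parts is NP-hard, even when the data matrix has rank $r$ and an exact factorization exists [7]. Two kinds of assumptions are commonly used to ease the problem: (1) supervision, where a few examples of each class are labeled [3]–[5]; (2) separability, where each part occurs by itself among the examples [8]. In their ideal forms both supply one pure example per part, and the factorization becomes a convex problem.

Real examples are only approximately pure. Wang *et al.* [1] observed that a hard label constraint can collapse the learned basis onto the labeled examples. Their robust semi-supervised NMF (RSS-NMF) therefore asks only that the labeled coefficients be close to the class indicators after a diagonal rescaling. This is called structured normalization. It lets the unlabeled examples correct the basis, but the resulting problem is non-convex, and the analysis in [1] concerns stationary points. This leaves open the question that motivates the model: how much better than the collapsed basis can an efficient algorithm do?

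In this paper, we answer this question for the reconstruction error. Let $\delta$ be the largest fraction of a class's labeled mass that belongs to other parts. The collapsed basis has relative error about $\delta$ in the worst case. If the data factorize exactly with linearly independent parts, this error can be squared in polynomial time. Unless P = NP, neither the exponent 2 nor the leading constant 1 can be improved as $\delta\to0$. Table 1 lists this result and two companions.

**TABLE 1.** Relative $L_1$ error for exactly factorizable data, with $r$ part of the input. Here $c>0$ is an absolute constant.

| Assumption | Polynomial time | NP-hard |
|---|---|---|
| Impurity $\delta$, independent parts | $\delta^2/(1-2\delta)$ for $\delta<1/2$ | $(1-\eta)\delta^2$ for $\delta\le\delta_0(\eta)$ |
| Impurity $\delta<1$, arbitrary parts | $\delta/(1-\delta)$ | $c\delta$ |
| Class means within $\theta$ of the parts, conditioning at least $\kappa$ | $O(\theta^2/\kappa)$ for $\theta\le1/5$ | $\theta^2/(16\kappa)$ for $\kappa\le1/2$, $\theta\le c\kappa$ |

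The algorithm rests on the identity $(I-E)^{-1}=(I-E^2)^{-1}(I+E)$, which lets a linear constraint certify the non-negativity of coefficients that depend non-linearly on $E$. The lower bound rests on a matrix whose approximate factorizations are pinned down to first order in $\delta$, while their second-order terms encode a label cover instance.

The result also applies without supervision. For exact rank-$r$ data with $\delta\le1/20$, nearly pure examples can be located accurately enough to keep the error $(1+O(\delta))\delta^2$. To our knowledge, the earlier worst-case polynomial-time guarantees in this setting are linear in $\delta$.

Section II discusses earlier work. Section III presents the algorithms, Section IV proves the lower bounds, and Section V concludes. Proofs not given in the text appear in the appendices.

## II. RELATED WORKS

We review three lines of work and indicate which of their ideas we use.

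### A. SEMI-SUPERVISED AND ROBUST NMF VARIANTS

Lee *et al.* [5] factorize the data and the labels jointly. Liu *et al.* [3] give all labeled examples of a class the same coefficients, and Lan *et al.* [4] soften this constraint by a diagonal normalization. RSS-NMF [1] combines the normalization with the $L_2/L_1$ loss $\rho(x)=\sqrt{1+x^2}-1$ of Hamza and Brady [6], and minimizes

$$\sum_{ij}\rho\big((V-WH)_{ij}\big)+\tfrac12\|\Lambda H^l-Y^l\|_F^2. \tag{1}$$

Here $H^l$ holds the labeled coefficients, $Y^l$ holds the class indicators, and $\Lambda$ is positive and diagonal. These models are optimized by local methods, with no bound on the distance to the optimal loss.

### B. NEAR-SEPARABLE NMF VARIANTS

Arora *et al.* [8] showed that separable NMF is solvable in polynomial time and is stable under noise. Later algorithms [9]–[12] improved the speed or the noise tolerance. They select data columns as the basis, and their error bounds are linear in the noise. Impurity $\delta$ counts as noise of order $\delta$, and Section III-A shows that column selection cannot avoid an error of this order. Our Corollary 1 adapts the "robust loner" test of [8], [9].

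Minimum-volume NMF can identify the parts without pure examples when the data are sufficiently scattered [14], [15], but these results analyze the global solution of a non-convex problem. Li *et al.* [16] obtain recovery from a warm start under distributional assumptions on the coefficients. We make neither kind of assumption.

The closest algorithmic idea is the preprocessing of Gillis [13]. It replaces $V$ by $V(I-E)\ge0$ with $E\ge0$ and uses $(I-E)^{-1}\ge0$. We apply such a subtraction to the class means. The new difficulty is that the data have negative coordinates with respect to these means, so inverse-positivity alone does not give valid coefficients. Our treatment of outliers adds a linearization of Gauss–Newton type [17].

### C. COMPLEXITY OF NMF

Vavasis [7] proved that exact NMF is NP-hard, and Shitov [18] gave a short proof for the non-negative rank. Recent work proves NP-hardness at rank two for the Frobenius loss [19] and at rank one for the $L_1$ loss [20]. These results concern exact optimization and do not locate an approximation threshold. The additive approximation for general NMF in [8] and the scheme for unconstrained $L_p$ approximation in [21] take time exponential in the rank.

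Our reduction starts from label cover [22]–[24], written through conflicting assignments in the manner of [25]. It also uses a quantitative form of the fooling-set argument (see [26]).

## III. NMF WITH IMPURE LABELS

This section defines impurity and then treats clean data and data with outliers in turn.

### A. STRUCTURED NORMALIZATION AND IMPURITY

Inputs are rational, and matrix inequalities are entrywise. We write $\|X\|_1=\sum_{ij}|X_{ij}|$, called the mass of $X$, and $\|X\|=\max_j\sum_i|X_{ij}|$. Then $\|XY\|\le\|X\|\|Y\|$ and $\|XY\|_1\le\|X\|\|Y\|_1$. A factorization always has non-negative factors, and its parts are the columns $w_k$ of $W$.

For $V,Z\in\mathbb R_+^{m\times n}$ we consider four losses:

$$\mathcal L_1=\|V-Z\|_1,\qquad \mathcal L_{KL}=\sum_{ij}\Big(V_{ij}\log\frac{V_{ij}}{Z_{ij}}-V_{ij}+Z_{ij}\Big),$$

$$\mathcal L_H=\sum_{ij}\big(\sqrt{V_{ij}}-\sqrt{Z_{ij}}\big)^2,\qquad \mathcal L_\rho=\sum_{ij}\rho(V_{ij}-Z_{ij}).$$

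Relative error means loss divided by $\|V\|_1$. Comparing entry by entry, and using $\log x\le x-1$, gives

$$\mathcal L_H\le\min(\mathcal L_1,\mathcal L_{KL}),\qquad \mathcal L_1-mn\le\mathcal L_\rho\le\mathcal L_1,\qquad \mathcal L_{KL}\le\mathcal L_1\ \text{ if }Z\ge V. \tag{2}$$

The middle statement is [1, Theorem 1].

Each of the $r$ classes has at least one nonzero labeled column of $V$. Let $a_k$ be the sum of the labeled columns of class $k$, scaled to unit mass. We call $A=[a_1,\dots,a_r]$ the matrix of class means. Its conditioning is

$$\kappa(A)=\min_{z\ne0}\|Az\|_1/\|z\|_1\in[0,1].$$

If $V=WH$ has $r$ parts, the same sums and scalings applied to $H^l$ give $A=WP$ with $P\ge0$.

*Definition 1:* The factorization is **$\delta$-pure** if $\sum_{i\ne k}\|w_i\|_1P_{ik}\le\delta$ for every class $k$.

The definition covers both mixed examples and wrongly labeled ones. If $\delta<1$, then $P_{kk}>0$. Following the normalization in (1), we take $\Lambda=\operatorname{diag}(1/P_{kk})$ and replace $(W,H)$ by $(W\Lambda^{-1},\Lambda H)$. This gives

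$$A=W(I+E),\quad E\ge0,\quad \|WE\|\le\delta,\quad \|w_k\|_1\ge1-\delta,\quad \|E\|\le\varepsilon:=\frac{\delta}{1-\delta}. \tag{3}$$

The collapsed basis is $A$ itself. Since $AH-V=WEH$ and $\|H\|_1\le\|V\|_1/(1-\delta)$, non-negative $L_1$ regression on $A$ has relative error at most $\delta/(1-\delta)$.

No selection of data columns achieves a better order. Let $r=3$ and $\delta<1/2$, and let $V$ consist of the six vectors $(1-\delta)e_k+\delta e_i$ with $i\ne k$. The functional $(\varepsilon,-\varepsilon^2,-1)$ equals $(1-\varepsilon^2)\delta$ on $(1-\delta,\delta,0)^T$ and is non-positive on the other five columns. By symmetry, any three selected columns leave an $L_1$ error of at least $(1-\varepsilon^2)\delta$ in each of the other three.

### B. LINEAR PROGRAM FOR CLEAN DATA

Suppose that $\delta<1/2$ and that the parts are linearly independent. By (3), this is equivalent to $\operatorname{rank}V=r$, and $V=AG$ for a unique matrix $G$, which may have negative entries. Moreover,

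$$H=(I+E)G,\qquad W=A(I-E)+WE^2. \tag{4}$$

Only the last term is non-linear in the unknowns, and it is non-negative and of second order. Replacing it by a free variable $S$ gives the linear constraints

$$E,S\ge0,\quad (I+E)G\ge0,\quad A(I-E)+S\ge0,\quad \|E\|\le\varepsilon,\quad \|S\|\le\delta\varepsilon. \tag{5}$$

**Algorithm 1** Second-Order Correction of the Class Means

> **Input:** $V$, $A$, $\delta$.
> 1. Solve $AG=V$.
> 2. Find any $(E,S)$ satisfying (5).
> 3. Return $\widehat W=A(I-E)+S$ and $\widehat H=(I-E)^{-1}G$.

*Theorem 1:* Let $V$ have rank $r$ and a $\delta$-pure exact factorization with $r$ parts, where $\delta<1/2$. Then Algorithm 1 returns $\widehat W,\widehat H\ge0$ such that $\widehat W\widehat H\ge V$ and

$$\|v_j-\widehat W\hat h_j\|_1\le\frac{\delta^2}{1-2\delta}\|v_j\|_1\quad\text{for every column }j. \tag{6}$$

Hence the relative error is at most $\delta^2/(1-2\delta)$ in each of the four losses.

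The output also respects the labels. The coefficients of the class means form the matrix $(I-E)^{-1}$, and $\|(I-E)^{-1}-I\|\le\delta/(1-2\delta)$.

For clean data, nearly pure examples need only exist. Their positions can be found.

*Corollary 1:* Let $V=WH$ have rank $r$ and $r$ parts, and let $0<\delta\le1/20$ be given. Suppose that each part supplies at least a fraction $1-\delta$ of the mass of some nonzero column. Without labels, one can attain (6) in polynomial time with $\delta+77\delta^2$ in place of $\delta$.

### C. CONVEX PROGRAM FOR DATA WITH OUTLIERS

We now allow errors in both labeled and unlabeled examples. Let $V\ge0$ be arbitrary. Let $A\ge0$ have unit column sums and $\kappa=\kappa(A)>0$. Its columns may be class means or other estimates, such as normalized entrywise medians.

We call a factorization $(W^*,H^*)$ with $r$ parts **$(\delta,\theta)$-consistent** with $A$ if, after rescaling its parts,

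$$A=W^*(I+E^*)+\Xi,\qquad E^*\ge0,\quad \|W^*E^*\|\le\delta,\quad \|\Xi\|\le\theta. \tag{7}$$

Thus $\theta$ measures the corruption of the labeled examples. We do not require $V=W^*H^*$.

In this subsection, put $\tau=\delta+\theta$ and $\varepsilon=\delta/(1-\tau)$, and let $\mathcal L$ be $\mathcal L_1$ or $\mathcal L_\rho$. For fixed $G$, the following problem is convex:

$$\begin{aligned}\min_{E,S,\Theta,\Delta}\quad&\mathcal L(V,\ AG+A\Delta+\Theta G)+2\tau\|\Delta\|_1\\ \text{s.t.}\quad&E,S\ge0,\quad (I+E)G+\Delta\ge0,\quad A(I-E)+S+\Theta\ge0,\\ &\|E\|\le\varepsilon,\quad \|S\|\le\delta\varepsilon,\quad \|\Theta\|\le\theta(1+\varepsilon).\end{aligned} \tag{8}$$

**Algorithm 2** Robust Second-Order Correction

> **Input:** $V$, $A$, $\delta$, $\theta$.
> 1. Find a real matrix $G$ minimizing $\|V-AG\|_1$.
> 2. Solve (8).
> 3. Return $\widehat W=A(I-E)+S+\Theta$ and $\widehat H=(I-E^2)^{-1}\big((I+E)G+\Delta\big)$.

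*Theorem 2:* Let $\tau\le1/5$, and let $(W^*,H^*)$ be any factorization that is $(\delta,\theta)$-consistent with $A$. Put $R=\|V-W^*H^*\|_1$ and $\mu=\|W^*H^*\|_1$. Then Algorithm 2 returns $\widehat W,\widehat H\ge0$ with

$$\mathcal L(V,\widehat W\widehat H)\le\mathcal L(V,W^*H^*)+(1+O(\tau))\,\delta^2\mu+O(\tau/\kappa)\,(R+\theta\mu), \tag{9}$$

where the implied constants are absolute.

For the $L_1$ loss, the residual of the reference factorization is thus multiplied by only $1+O(\tau/\kappa)$, however large the outliers are. For exact data and $\delta=0$, the relative error is $O(\theta^2/\kappa)$.

### D. COMPUTATIONAL COMPLEXITY ANALYSIS

System (5) has $r^2+mr$ variables and $O(r(m+n))$ constraints. Algorithm 1 therefore runs in time polynomial in the input length, with $r$ part of the input. Feasibility is monotone in $\delta$, so an unknown $\delta$ can be handled by bisection.

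Problem (8) is a linear program for $\mathcal L_1$. For $\mathcal L_\rho$, it minimizes a convex Lipschitz function over a rational polyhedron. It can be solved in polynomial time to any prescribed additive tolerance, which is then added to (9).

## IV. OPTIMALITY OF THE QUADRATIC THRESHOLD

We first build the hard matrices and prove that Theorem 1 is asymptotically sharp. We then deduce the other two lower bounds of Table 1.

### A. CONSTRUCTION OF THE DATA

A label cover instance is a bipartite graph with sides $U,U'$ and a map $\pi_{uv}:[q]\to[q]$ on each edge $uv$. An assignment gives each vertex a symbol in $[q]$. It satisfies $uv$ if $\pi_{uv}$ sends the symbol of $u\in U$ to the symbol of $v\in U'$. We use the following consequence of the PCP theorem [22] and parallel repetition [23], applied to the regular instances of [24].

*Fact:* For every $\zeta>0$ there are constants $q,d$ such that the following is NP-hard. Given an instance with all degrees in $[1,d]$ and all degrees in $U$ equal, distinguish **YES**, where some assignment satisfies every edge, from **NO**, where every assignment satisfies at most a fraction $\zeta$ of the edges.

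Fix a rational $\zeta\in(0,1/9)$. Implied constants in Sections IV-A and IV-B depend only on $\zeta$.

Let $J=U\times[q]$ and $J_u=\{u\}\times[q]$. A nonempty $Q\subseteq J$ is a **conflict set** if there is $v\in U'$ such that every $(u,\alpha)\in Q$ has $u$ adjacent to $v$, and the symbols $\pi_{uv}(\alpha)$, for $(u,\alpha)\in Q$, are pairwise distinct. Each conflict set has at most $q$ elements, and each $j\in J$ lies in $O(1)$ of them. The letter $Q$ always denotes a conflict set.

The classes are $b_j,p_j$ for $j\in J$, $c_Q$ for each $Q$, and $y_u,y'_u$ for $u\in U$. Their number is $r=\Theta(|U|)$. We define a matrix $B$ with one row and one labeled column for each class. It has extra rows $f_Q,f_u$ and unlabeled columns $g_Q,g_u$.

Let $t>0$ be small, and let $e_f$ be the unit vector of row $f$. For $j\in J_u$, the labeled columns are

$$\begin{aligned}
B(b_j)&=e_{b_j}+\textstyle\sum_{Q\ni j}e_{f_Q},\qquad B(c_Q)=e_{c_Q}+e_{f_Q},\\
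B(p_j)&=e_{p_j}+e_{f_u}+t\,e_{b_j}+t\textstyle\sum_{Q\ni j}(e_{c_Q}+e_{f_Q}),\\
B(y_u)&=e_{y_u}+t\,e_{f_u}+\textstyle\sum_{i\in J_u}\big(t\,e_{p_i}+t^2\sum_{Q\ni i}e_{c_Q}\big),\\
B(y'_u)&=e_{y'_u}+(q-1)t\,e_{f_u}+\textstyle\sum_{i\in J_u}\big(t\,e_{p_i}+t^2e_{b_i}\big).
\end{aligned}\tag{10}$$

The unlabeled columns are

$$\begin{aligned}
B(g_Q)&=\textstyle\sum_{j\in Q}B(p_j)-t(|Q|-1)B(c_Q),\\
B(g_u)&=B(y_u)+B(y'_u)-t\textstyle\sum_{j\in J_u}B(p_j)+t^2\sum_{j\in J_u}\big(B(b_j)+\sum_{Q\ni j}B(c_Q)\big).
\end{aligned}\tag{11}$$

Informally, class $y_u$ must borrow mass $t$ from the parts $p_j$ with $j\in J_u$. Part $p_j$ carries mass $t$ in row $b_j$ unless $j$ is "selected", and column $g_Q$ allows only one selection in $Q$. Since $B_{b_jy_u}=0$, borrowing from an unselected part costs $t^2$.

To give these entries the dominant weight, we set $V=D_1BD_2$ with diagonal $D_1,D_2$:

- The row weights are $M^2$ for $b_j,p_j,y_u$; $qM^2$ for $y'_u$; $M$ for $c_Q$; and $1$ for $f_Q,f_u$.
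- The column weights are $M$ for $y_u$ and $1$ for all other columns.

Each labeled column of $V$ has only a fraction $O(1/M+t)$ of its mass outside its own row. Every column other than the $y_u$ has mass $O(M^2)$. We can therefore fix an integer $M$, depending only on $\zeta$, such that for all small $t$:

(W1) each labeled column has at least a fraction $1-\zeta$ of its mass in its own row;

(W2) $\|V\|_1\le(1+\zeta)M^3|U|$;

(W3) $\sum_{Q\ni j}\|D_1B(c_Q)\|_1\le M^2$ for every $j$.

### B. HARDNESS PROOF

The proof uses four lemmas. The first decodes a fractional selection, and the second treats YES instances.

*Lemma 1:* In a NO instance, every $x\in[0,1]^J$ with $\sum_{j\in Q}x_j\le2$ for all $Q$ satisfies $\sum_u\max_{j\in J_u}x_j\le2\zeta|U|$.

*Lemma 2:* For all small $t$, the matrix $V$ is non-negative, has rank $r$, and has $\kappa(A)\ge1-2\zeta$. In a YES instance it has an exact factorization with $r$ parts that is $t/(1-\zeta)$-pure.

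The next two lemmas control arbitrary approximate factorizations, including those that ignore the labels.

*Lemma 3:* Let $Z=WH$ be a factorization of a square matrix. Assign each part $\nu$ to an index $\sigma(\nu)$ that maximizes $W_{k\nu}H_{\nu k}$ over $k$. Then, for every $k$,

$$\sum_{\nu:\,\sigma(\nu)\ne k}W_{k\nu}H_{\nu k}\le\sum_{i\ne k}\sqrt{Z_{ki}Z_{ik}}. \tag{12}$$

Attach a set of classes to each row and each column of $B$. For a class $k$, put $\mathcal R(k)=\mathcal C(k)=\{k\}$. For the other rows and columns, put

$$\begin{aligned}\mathcal R(f_Q)&=\{c_Q\}\cup\{b_j:j\in Q\},&\mathcal R(f_u)&=\{p_j:j\in J_u\},\\ \mathcal C(g_Q)&=\{p_j:j\in Q\},&\mathcal C(g_u)&=\{y_u,y'_u\}.\end{aligned}$$

By (10) and (11), each row and column of $B$ has $O(1)$ nonzero entries, and

$$B_{fg}=|\mathcal R(f)\cap\mathcal C(g)|+O(t). \tag{13}$$

*Lemma 4:* Let $t$ be small, and let $Z=WH$ have at most $(1+\gamma)r$ parts, where $\gamma\ge0$. Suppose that $\mathcal L_H(B,Z)=O(t^2r)$. We can rescale the parts, name some of them by distinct classes, and discard $O((\sqrt t+\gamma)r)$ rows and columns, so that the following holds. For each remaining row $f$ and column $g$, every class in $\mathcal R(f)\cup\mathcal C(g)$ names a part. If also $\mathcal R(f)\cap\mathcal C(g)=\emptyset$, then

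$$B_{fg}=\sum_{k\in\mathcal R(f)}H_{kg}+\sum_{k\in\mathcal C(g)}W_{fk}+O(t^{5/4}). \tag{14}$$

These lemmas give the main lower bound.

*Theorem 3:* For every $\eta\in(0,1)$ there are $\delta_0,\gamma\in(0,1/2)$ such that the following holds for every rational $\delta\in(0,\delta_0]$. Consider matrices $V\ge0$ of rank $r$, with one labeled example for each of $r$ classes and $\kappa(A)\ge1-\eta$. It is NP-hard to distinguish these two cases:

- **YES:** $V$ has a $\delta$-pure exact factorization with $r$ parts.
- **NO:** every factorization with at most $(1+\gamma)r$ parts has relative error greater than $(1-\eta)\delta^2$ in each of the four losses.

*Proof:* Take a rational $\zeta\in(0,\eta/9]$ and put $t=(1-\zeta)\delta$. The construction takes polynomial time, and Lemma 2 gives the stated properties of $V$ and the YES case.

Consider a NO instance and a factorization $Z'$ with at most $(1+\gamma)r$ parts. We claim that

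$$\mathcal L_H(V,Z')\ge(1-7\zeta)\delta^2\|V\|_1. \tag{15}$$

We may assume that $\mathcal L_H(V,Z')\le\delta^2\|V\|_1$. Write $Z=D_1^{-1}Z'D_2^{-1}=WH$. Each term of $\mathcal L_H$ is homogeneous of degree one, and all weights are at least $1$. Hence $\mathcal L_H(B,Z)=O(t^2r)$, and Lemma 4 applies.

Call $u$ *good* if no discarded row or column has as its subscript $u$, an element of $J_u$, or a conflict set meeting $J_u$. Each discarded row or column affects $O(1)$ vertices. For small enough $\gamma$ and $\delta_0$, at least $(1-\zeta)|U|$ vertices are good.

Let $u$ be good, $j\in J_u$ and $Q\ni j$. We apply (14) at eight entries, dropping some non-negative terms. Each relation below holds up to an additive $O(t^{5/4})$.

| Entry | Relation | Entry | Relation |
|---|---|---|---|
| $(b_j,p_j)$ | $H_{b_jp_j}+W_{b_jp_j}=t$ | $(p_j,y_u)$ | $H_{p_jy_u}+W_{p_jy_u}=t$ |
| $(c_Q,p_j)$ | $H_{c_Qp_j}+W_{c_Qp_j}=t$ | $(p_j,y'_u)$ | $H_{p_jy'_u}+W_{p_jy'_u}=t$ |
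| $(f_Q,p_j)$ | $H_{b_jp_j}+H_{c_Qp_j}\le t$ | $(p_j,g_u)$ | $W_{p_jy_u}+W_{p_jy'_u}\le t$ |
| $(c_Q,g_Q)$ | $\sum_{i\in Q}W_{c_Qp_i}\le t$ | $(f_u,y'_u)$ | $\sum_{i\in J_u}H_{p_iy'_u}\le(q-1)t$ |

Set $x_j=\max(0,1-W_{b_jp_j}/t)$ if $j\in J_u$ with $u$ good, and $x_j=0$ otherwise. The first three relations on the left give $W_{c_Qp_j}\ge tx_j-O(t^{5/4})$. The fourth then gives

$$\sum_{j\in Q}x_j\le1+O(t^{1/4})\le2.$$

This bound is trivial if $Q$ meets no $J_u$ with $u$ good. Thus Lemma 1 applies to $x$.

The first three relations on the right give $H_{p_jy_u}+H_{p_jy'_u}\ge t-O(t^{5/4})$. Summing over $J_u$ and subtracting the fourth gives $\sum_{j\in J_u}H_{p_jy_u}\ge(1-\zeta)t$ for small $t$. Since $W_{b_jp_j}\ge t(1-x_j)$, every good $u$ satisfies

$$\sum_{j\in J_u}Z_{b_jy_u}\ge\sum_{j\in J_u}W_{b_jp_j}H_{p_jy_u}\ge(1-\zeta)t^2\Big(1-\max_{j\in J_u}x_j\Big).$$

The entries $(b_j,y_u)$ are zeros of $V$ and have weight $M^3$. Summing over good $u$ and using Lemma 1 and (W2), we get

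$$\mathcal L_H(V,Z')\ge(1-\zeta)(1-3\zeta)t^2M^3|U|\ge\frac{(1-\zeta)^3(1-3\zeta)}{1+\zeta}\,\delta^2\|V\|_1.$$

This proves (15). By (2), the same bound holds for $\mathcal L_1$ and $\mathcal L_{KL}$.

Finally, multiply $V$ by an integer large enough that $mn\le\zeta\delta^2\|V\|_1$. This preserves all the preceding conclusions, and (2) gives $\mathcal L_\rho\ge(1-8\zeta)\delta^2\|V\|_1$. Since $8\zeta<\eta$, the theorem follows. ∎

Theorems 1 and 3 together show that, unless P = NP, the best polynomial-time guarantee for exact $\delta$-pure data with independent parts is $(1+o(1))\delta^2$ as $\delta\to0$.

### C. DEPENDENT PARTS AND CORRUPTED LABELS

The rank assumption in Theorem 1 cannot be removed. Without it, the collapsed basis is optimal in the worst case up to a constant factor, for small $\delta$ and unless P = NP.

*Theorem 4:* There is an absolute constant $c>0$ such that the following holds for every rational $\delta\in(0,1)$. For labeled matrices of unrestricted rank, and factorizations with one part per class, it is NP-hard to distinguish the existence of a $\delta$-pure exact factorization from the case where every factorization has relative $L_1$ error greater than $c\delta$.

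The term $\theta^2/\kappa$ in Theorem 2 is also necessary.

*Corollary 2:* There is an absolute constant $c>0$ such that the following holds for all rational $0<\kappa\le1/2$ and $0<\theta\le c\kappa$. For labeled matrices with $\kappa(A)\ge\kappa$, it is NP-hard to distinguish the existence of an exact factorization that is $(0,\theta)$-consistent with $A$ from the case where every factorization with $r$ parts has relative $L_1$ error greater than $\theta^2/(16\kappa)$.

## V. CONCLUSION

We have determined what a soft label constraint can gain over the collapsed basis in polynomial time. For exactly factorizable data with independent parts, the worst-case relative error falls from about $\delta$ to $(1+o(1))\delta^2$, and this is optimal as $\delta\to0$ unless P = NP. The gain persists under outliers, up to the terms in (9). When the parts may be dependent, the worst-case $L_1$ gain is at most a constant factor.

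These guarantees concern reconstruction. They do not assert recovery of the parts, which our assumptions need not determine uniquely. The exact threshold at a fixed $\delta$ and the sharp analogue for the Frobenius loss remain open.

## APPENDIX A
## PROOF OF THEOREM 1

Normalize the exact factorization as in (3), and call its matrix $E^*$. Since $\|E^*\|\le\varepsilon<1$, the matrix $I+E^*$ is invertible. Hence $A$ has rank $r$ and $G=(I+E^*)^{-1}H$. By (4), the pair $(E^*,W(E^*)^2)$ satisfies the sign constraints in (5). Also $\|W(E^*)^2\|\le\|WE^*\|\|E^*\|\le\delta\varepsilon$. Thus (5) is feasible.

Let $(E,S)$ be any solution. Then $\widehat W\ge0$, and

$$\widehat H=(I-E^2)^{-1}(I+E)G=\sum_{s\ge0}E^{2s}(I+E)G\ge0.$$

Moreover, $\widehat W\widehat H=AG+S\widehat H=V+S\widehat H\ge V$.

Since $v_j=A(I-E)\hat h_j$ and $\mathbf 1^TA=\mathbf 1^T$, we have

$$\|v_j\|_1=\mathbf 1^T(I-E)\hat h_j\ge(1-\varepsilon)\|\hat h_j\|_1.$$

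Therefore

$$\|S\hat h_j\|_1\le\frac{\delta\varepsilon}{1-\varepsilon}\|v_j\|_1=\frac{\delta^2}{1-2\delta}\|v_j\|_1.$$

The other losses follow from (2). ∎

## APPENDIX B
## PROOF OF COROLLARY 1

Delete zero columns and scale $V$ and $W$ to have unit column sums. The columns of $H$ are then probability vectors. Choose columns $j_k$ with $H_{kj_k}\ge1-\delta$, and let $P$ be the submatrix of $H$ that they form. Then $\|P-I\|\le2\delta$ and $\|P^{-1}\|\le10/9$.

On the column space of $V$, define the norm $N(y)=\min\{\|z\|_1:Vz=y\}$. Since $W$ has independent columns,

$$\|h\|_1\le N(Wh)\le\tfrac{10}9\|h\|_1.$$

For probability vectors $h,h'$ and any $k$, we also have

$$2|h_k-h'_k|\le\|h-h'\|_1\le2\big(1-\min(h_k,h'_k)\big).$$

Call column $j$ *isolated* if the $N$-distance from $v_j$ to $\operatorname{conv}\{v_i:N(v_i-v_j)>5\delta\}$ exceeds $2.4\delta$. The distance to the empty set is infinite. Linear programming decides this property.

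Each $j_k$ is isolated. Indeed, $N(v_i-v_{j_k})>5\delta$ implies $\|h_i-h_{j_k}\|_1>4.5\delta$, and so $H_{ki}<1-2.25\delta$. Every convex combination of such columns is at distance at least $2.5\delta$ from $v_{j_k}$.

Conversely, suppose that $\max_kH_{kj}<1-3.5\delta$. Then all the $v_{j_k}$ are farther than $5\delta$ from $v_j$. Their convex combination $WPh_j$ is within $20\delta/9<2.4\delta$ of $v_j$, so $j$ is not isolated.

Each isolated column thus has $H_{kj}\ge1-3.5\delta$ for exactly one $k$. Two with the same $k$ are within $70\delta/9<1$ of each other. Two with different $k$ are at least $2(1-7\delta)>1$ apart. We can therefore compute the $r$ groups.

Pick one column from each group, forming $A'=WP'$. Then $\|P'-I\|\le7\delta$ and $\|P'^{-1}-I\|\le11\delta$. Solve $A'G'=V$, so that $G'=P'^{-1}H$. In group $k$, choose the column $j$ that maximizes $G'_{kj}$. Since $\|h_j-h_{j_k}\|_1\le7\delta$,

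$$H_{kj}-H_{kj_k}\ge G'_{kj}-G'_{kj_k}-77\delta^2\ge-77\delta^2.$$

With these columns as labeled examples, the factorization is $(\delta+77\delta^2)$-pure. As $\delta+77\delta^2<1/2$, Theorem 1 applies. ∎

## APPENDIX C
## PROOF OF THEOREM 2

Both losses are $1$-Lipschitz in $Z$ with respect to $\|\cdot\|_1$. Also $\varepsilon\le5\delta/4\le1/4$.

First consider any feasible point of (8). The outputs are non-negative, because $(I-E^2)^{-1}\ge0$. Using $\widehat H=(I-E)^{-1}G+(I-E^2)^{-1}\Delta$, we obtain

$$\widehat W\widehat H-(AG+A\Delta+\Theta G)=-AE(I+E)^{-1}\Delta+\Theta(\widehat H-G)+S\widehat H.$$

The mass of the right side is at most

$$\Big(\frac{\varepsilon}{1-\varepsilon}+\frac{\theta(1+\varepsilon)+\delta\varepsilon}{1-\varepsilon^2}\Big)\|\Delta\|_1+\beta\|G\|_1,\qquad\beta=\frac{\delta\varepsilon+\theta\varepsilon(1+\varepsilon)}{1-\varepsilon}.$$

The bracket is at most $\frac53\delta+\frac43\theta+\frac4{15}\delta\le2\tau$. Hence

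$$\mathcal L(V,\widehat W\widehat H)\le(\text{objective value in (8)})+\beta\|G\|_1. \tag{16}$$

Next we construct a feasible point. By (7), $\|A-W^*\|\le\tau$. Thus every part has mass at least $1-\tau$, and $\|E^*\|\le\varepsilon$. Take $E=E^*$ and

$$S^*=W^*(E^*)^2,\qquad\Theta^*=-\Xi(I-E^*),\qquad\Delta^*=H^*-(I+E^*)G.$$

Then $A(I-E^*)+S^*+\Theta^*=W^*$, and all constraints hold. Since $W^*H^*=(A-\Xi)G+W^*\Delta^*$,

$$AG+A\Delta^*+\Theta^*G-W^*H^*=(A-W^*)\Delta^*+\Xi E^*G.$$

Comparing the optimum with this point and using (16) gives

$$\mathcal L(V,\widehat W\widehat H)\le\mathcal L(V,W^*H^*)+3\tau\|\Delta^*\|_1+(\beta+\theta\varepsilon)\|G\|_1. \tag{17}$$

It remains to bound the two masses. Put $G^*=(I+E^*)^{-1}H^*$. Then

$$\|G^*\|_1\le\frac{\mu}{(1-\varepsilon)(1-\tau)},\qquad V-AG^*=V-W^*H^*-\Xi G^*.$$

The optimality of $G$ gives

$$\kappa\|G-G^*\|_1\le2\|V-AG^*\|_1=O(R+\theta\mu).$$

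We also have $\Delta^*=(I+E^*)(G^*-G)$ and $\|G\|_1\le\|G^*\|_1+\|G-G^*\|_1$. Finally, $\beta+\theta\varepsilon=(1+O(\tau))\delta^2+O(\theta\delta)$, which is $O(\tau)$, and $\theta\delta\le\theta\tau/\kappa$. Substituting into (17) gives (9). ∎

## APPENDIX D
## PROOFS OF LEMMAS 1 AND 2

*Proof of Lemma 1:* For $v\in U'$ and $s\in[q]$, let $z_{vs}$ be the largest $x_{(u,\alpha)}$ with $u$ adjacent to $v$ and $\pi_{uv}(\alpha)=s$. Put $z_{vs}=0$ if there is no such pair. Choosing one maximizer for each attained $s$ gives a conflict set, so $\sum_sz_{vs}\le2$.

Give $v$ a random symbol that equals $s$ with probability at least $z_{vs}/2$. Give $u$ a symbol $\alpha$ that maximizes $x_{(u,\alpha)}$. Each edge at $u$ is then satisfied with probability at least $\frac12\max_{j\in J_u}x_j$. The degrees in $U$ are equal, and the expected satisfied fraction is at most $\zeta$. The claim follows. ∎

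*Proof of Lemma 2:* In $B(g_Q)$, the subtraction affects only rows $c_Q$ and $f_Q$, and leaves $t$ in both. In $B(g_u)$, the subtracted vector is

$$qt\,e_{f_u}+t\sum_{j\in J_u}e_{p_j}+t^2\sum_{j\in J_u}\Big(e_{b_j}+\sum_{Q\ni j}B(c_Q)\Big).$$

The sum of its first two terms is at most $B(y_u)+B(y'_u)$, and its third term is at most the last term of (11). Hence $V\ge0$.

The class rows and labeled columns of $B$ form a triangular matrix with unit diagonal. By (11), the other columns lie in the span of the labeled ones. So the rank is $r$. By (W1), $\|Az\|_1\ge(1-\zeta)\|z\|_1-\zeta\|z\|_1$ for all $z$.

In a YES instance, a satisfying assignment selects one element $j(u)$ of each $J_u$. A conflict set contains at most one selected element, since the selected pairs adjacent to a vertex $v$ all have the same image. Define the parts by $w(b_j)=B(b_j)$, $w(c_Q)=B(c_Q)$, and, for $j\in J_u$,

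$$w(p_j)=\begin{cases}B(p_j)-tB(b_j)=e_{p_j}+e_{f_u}+t\sum_{Q\ni j}e_{c_Q},&j=j(u),\\ B(p_j)-t\sum_{Q\ni j}B(c_Q)=e_{p_j}+e_{f_u}+t\,e_{b_j},&j\ne j(u),\end{cases}$$

$$w(y_u)=B(y_u)-t\,w(p_{j(u)}),\qquad w(y'_u)=B(y'_u)-t\sum_{j\in J_u\setminus\{j(u)\}}w(p_j).$$

These vectors are non-negative by (10). Their definitions express each labeled column as a non-negative combination of parts.

In the resulting expansion of $B(g_Q)$, only the coefficient of $w(c_Q)$ could be negative. Each unselected element of $Q$ adds $t$ to it, and there are at least $|Q|-1$ of them, so it is non-negative. Also

$$B(g_u)=w(y_u)+w(y'_u)+t^2\sum_{j\in J_u\setminus\{j(u)\}}w(b_j)+t^2\sum_{Q\ni j(u)}w(c_Q).$$

This factorizes $B$, and hence $V$, with $r$ parts.

Column weights do not affect impurity. By (W1), both $D_1B(b_j)$ and $D_1w(p_j)\le D_1B(p_j)$ have mass at most $M^2/(1-\zeta)$. With (W3), the weighted mass from other parts is at most $tM^2/(1-\zeta)$ in columns $p_j$ and $y_u$, whose total masses are at least $M^2$. In column $y'_u$ it is at most $q$ times this amount, and the total mass is at least $qM^2$. Columns $b_j$ and $c_Q$ are pure. ∎

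## APPENDIX E
## PROOFS OF LEMMAS 3 AND 4

*Proof of Lemma 3:* If $\sigma(\nu)=i$, then

$$W_{k\nu}H_{\nu k}\le\sqrt{W_{k\nu}H_{\nu k}W_{i\nu}H_{\nu i}}=\sqrt{W_{k\nu}H_{\nu i}}\,\sqrt{W_{i\nu}H_{\nu k}}.$$

By the Cauchy–Schwarz inequality, the sum over these $\nu$ is at most $\sqrt{Z_{ki}Z_{ik}}$. Now sum over $i\ne k$. ∎

*Proof of Lemma 4:* Call a row or column *quiet* if its contribution to $\mathcal L_H(B,Z)$ is at most $t^{3/2}$. Only $O(\sqrt t\,r)$ rows and columns are not quiet. On a quiet row or column, $|Z_{fg}-B_{fg}|\le t^{3/2}+2t^{3/4}\sqrt{B_{fg}}$. By (13) and the sparsity of $B$, such a row or column has three properties:

(a) The entries of $Z$ at the zeros of $B$ sum to at most $t^{3/2}$.

(b) $|Z_{fg}-B_{fg}|$ is $O(t^{3/4})$ everywhere, and $O(t^{5/4})$ where $\mathcal R(f)\cap\mathcal C(g)=\emptyset$.

(c) The entries of $Z$ with $\mathcal R(f)\cap\mathcal C(g)=\emptyset$ sum to $O(t)$.

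*Step 1: Naming the parts.* Apply Lemma 3 to the class rows and labeled columns. Call class $k$ quiet if row $k$ and column $k$ are both quiet. For such a class, the right side of (12) is at most $\frac12\sum_{i\ne k}(Z_{ki}+Z_{ik})=O(t)$ by (c), while $Z_{kk}=1+O(t^{3/4})$. So at least one part is assigned to $k$.

Call a quiet class *regular* if exactly one part is assigned to it. With $r_1$ quiet and $r_2$ regular classes, we have $r_2+2(r_1-r_2)\le(1+\gamma)r$. Hence $r_2\ge r-O((\sqrt t+\gamma)r)$.

Name the part of a regular class $k$ by $k$, and scale it so that $H_{kk}=1$. Then $W_{kk}=1+O(t^{3/4})$. The other parts are called *spare*. There are $O((\sqrt t+\gamma)r)$ of them.

*Step 2: Discarding rows and columns.* For a spare part $\nu$, let $g(\nu)$ be a column that maximizes $H_{\nu g}$. Keep row $f$ if it is quiet, all classes in $\mathcal R(f)$ are regular, and $B_{f,g(\nu)}=0$ for every spare $\nu$. Keep column $g$ if it is quiet and row $k$ is kept for every $k\in\mathcal C(g)$. These classes are then regular too.

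The matrix $B$ has $O(1)$ nonzero entries per row and column, and each class lies in $O(1)$ of the sets $\mathcal R(f)$ and $\mathcal C(g)$. So only $O((\sqrt t+\gamma)r)$ rows and columns are discarded. For a kept row $f$ and any column $g$, property (a) gives

$$\sum_{\nu\text{ spare}}W_{f\nu}H_{\nu g}\le\sum_{\nu\text{ spare}}W_{f\nu}H_{\nu,g(\nu)}\le\sum_{g':\,B_{fg'}=0}Z_{fg'}\le t^{3/2}. \tag{18}$$

*Step 3: Bounding the factors.* From now on, $k$ ranges over regular classes. We have $W_{fk}\le Z_{fk}$ and $H_{kg}\le Z_{kg}/W_{kk}\le2Z_{kg}$. For a quiet row $f$ and a quiet column $g$, these entries are therefore $O(1)$, and (c) gives

$$\sum_{k\notin\mathcal R(f)}W_{fk}=O(t),\qquad\sum_{k\notin\mathcal C(g)}H_{kg}=O(t). \tag{19}$$

If $f$ is kept and $k\in\mathcal R(f)$, then column $k$ is quiet. By (18) and (19), $Z_{fk}=W_{fk}+O(t)$, and so $W_{fk}=1+O(t^{3/4})$.

If $g$ is kept and $k\in\mathcal C(g)$, then row $k$ is kept. In the same way, $Z_{kg}=W_{kk}H_{kg}+O(t)$, and so $H_{kg}=1+O(t^{3/4})$.

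*Step 4: Expanding an entry.* Let $f$ and $g$ be kept, with $\mathcal R(f)\cap\mathcal C(g)=\emptyset$. The contributions to $Z_{fg}$ are as follows:

- A part $k\in\mathcal R(f)$ contributes $H_{kg}+O(t^{7/4})$.
- A part $k\in\mathcal C(g)$ contributes $W_{fk}+O(t^{7/4})$.
- The other named parts contribute $O(t^2)$ in total, by (19).
- The spare parts contribute at most $t^{3/2}$, by (18).

Together with (b), this gives (14). ∎

## APPENDIX F
## PROOF OF THEOREM 4

Start from the instance $V$ constructed for Theorem 3, with $\eta=1/2$ and impurity $\delta_0$, which we may take to be rational. Then $\delta_0$ and $\gamma$ are absolute constants, and $V$ has $m\le2r$ rows. Scale $V$ so that $\|V\|_1=r$. By taking disjoint copies of the label cover instance, we may assume that $r\ge3/\gamma$. Put $s=\delta/5$.

The new matrix $V'$ has three blocks of rows: one top row, the $m$ *old* rows, and $4m$ *marker* rows indexed by $[m]\times\mathbb Z_4$. Its columns are:

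- the unlabeled columns $(2\|v_j\|_1;\ sv_j;\ 0)$, one for each column of $V$;
- the labeled columns $(1;\ sa_k;\ sa_k\otimes\mathbf 1_4)$ for $k\in[r]$;
- the labeled column $(1;0;0)$;
- the labeled columns $z_{f,i}=\big(0;\ \mathbb 1[i=1]e_f;\ e_f\otimes(e_i+e_{i+1})\big)$ for $f\in[m]$ and $i\in\mathbb Z_4$.

Each labeled column has its own class. There are $r+1+4m$ classes, and $\|V'\|_1\le3r+2r+1+9m\le24r$.

In the YES case, normalize $V=WH$ as in (3). Then $w_k\le a_k$ and $\|h_j\|_1\le2\|v_j\|_1$. Take the parts $(1;sw_k;0)$, $(1;0;0)$ and $z_{f,i}$. The first two kinds generate the unlabeled columns. The labeled column of class $k$ equals

$$(1;sw_k;0)+s\sum_f\big[(A-W)_{fk}(z_{f,1}+z_{f,3})+W_{fk}(z_{f,0}+z_{f,2})\big].$$

Its impurity is at most $5s=\delta$, and the other labeled columns are pure.

In the NO case, consider a factorization with $r+1+4m$ parts and $L_1$ error $\xi$. Put $\beta=\gamma/200$, and suppose first that $\xi\le\beta r$. Call a part *marked* if its mass on the marker rows is at least $\beta$ times its mass on the old rows.

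Let $K$ be the block of $V'$ on the marker rows and the columns $z_{f,i}$. On these columns, $V'$ has mass $m$ in the old rows. The unmarked parts therefore contribute mass at most $\beta(m+\xi)\le3\beta r$ to the block $K$. So the marked parts alone give a matrix $Z$ with $\|K-Z\|_1\le4\beta r$.

For all but $128\beta r$ indices $k$, both row $k$ and column $k$ of $K-Z$ have mass at most $1/16$. The matrix $K$ has a unit diagonal and one further unit entry in each row and column. It also satisfies $K_{ki}K_{ik}=0$ for $i\ne k$. For each of these indices, it follows that

$$\sum_{i\ne k}\sqrt{Z_{ki}Z_{ik}}\le\frac{2\sqrt{17}+1}{16}<\frac{15}{16}\le Z_{kk}.$$

By Lemma 3, some marked part is assigned to $k$. Hence at least $4m-128\beta r$ parts are marked, and at most $r+1+128\beta r\le(1+\gamma)r$ are unmarked.

The unlabeled columns vanish on the marker rows. The marked parts therefore contribute mass at most $\xi/\beta$ to the block $sV$, and the unmarked parts approximate $sV$ within $2\xi/\beta$. Theorem 3 gives $2\xi/\beta>s\delta_0^2r/2$, that is,

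$$\xi>\frac{\beta\delta_0^2}{20}\,\delta r\ge\frac{\beta\delta_0^2}{480}\,\delta\,\|V'\|_1.$$

This inequality also holds when $\xi>\beta r$. ∎

## APPENDIX G
## PROOF OF COROLLARY 2

Let $\delta_0$ be given by Theorem 3 for $\eta=1/2$, and take $c=4\delta_0$. Put $\lambda=2\kappa$ and $\delta=\theta/(2\lambda)\le\delta_0$. Replace the corresponding instance $V$ by $TV$, where

$$T=\begin{bmatrix}\lambda I\\(1-\lambda)\mathbf 1^T\end{bmatrix}.$$

The map $T$ preserves the mass of non-negative vectors. The new class means are therefore $TA$, and $\kappa(TA)\ge\lambda/2=\kappa$.

In the YES case, scale the parts to unit mass. Then $a_k-w_k$ has sum zero and mass at most $2\delta$. Hence $\|TA-TW\|\le2\lambda\delta=\theta$, which is (7) with $E^*=0$.

In the NO case, the first block of rows alone forces an error greater than

$$\frac{\lambda\delta^2}{2}\|V\|_1=\frac{\theta^2}{16\kappa}\|TV\|_1.\qquad∎$$

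## REFERENCES

[1] L. Wang, N. Guan, D. Shi, Z. Fan, and L. Su, "Robust semi-supervised non-negative matrix factorization with structured normalization," *IEEE Access*, vol. 7, 2019, doi: 10.1109/ACCESS.2019.2941219.

[2] D. D. Lee and H. S. Seung, "Learning the parts of objects by non-negative matrix factorization," *Nature*, vol. 401, pp. 788–791, 1999.

[3] H. Liu, Z. Wu, X. Li, D. Cai, and T. S. Huang, "Constrained nonnegative matrix factorization for image representation," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 34, no. 7, 2012.

[4] L. Lan, N. Guan, X. Zhang, D. Tao, and Z. Luo, "Soft-constrained nonnegative matrix factorization via normalization," in *Proc. IJCNN*, 2014.

[5] H. Lee, J. Yoo, and S. Choi, "Semi-supervised nonnegative matrix factorization," *IEEE Signal Process. Lett.*, vol. 17, no. 1, 2010.

[6] A. B. Hamza and D. J. Brady, "Reconstruction of reflectance spectra using robust nonnegative matrix factorization," *IEEE Trans. Signal Process.*, vol. 54, no. 9, 2006.

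[7] S. A. Vavasis, "On the complexity of nonnegative matrix factorization," *SIAM J. Optim.*, vol. 20, no. 3, 2009.

[8] S. Arora, R. Ge, R. Kannan, and A. Moitra, "Computing a nonnegative matrix factorization—provably," in *Proc. STOC*, 2012.

[9] S. Arora, R. Ge, and A. Moitra, "Learning topic models—going beyond SVD," in *Proc. FOCS*, 2012.

[10] V. Bittorf, B. Recht, C. Ré, and J. A. Tropp, "Factoring nonnegative matrices with linear programs," in *Proc. NIPS*, 2012.

[11] N. Gillis and S. A. Vavasis, "Fast and robust recursive algorithms for separable nonnegative matrix factorization," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 36, no. 4, 2014.

[12] N. Gillis and R. Luce, "Robust near-separable nonnegative matrix factorization using linear optimization," *J. Mach. Learn. Res.*, vol. 15, 2014.

[13] N. Gillis, "Sparse and unique nonnegative matrix factorization through data preprocessing," *J. Mach. Learn. Res.*, vol. 13, 2012.

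[14] C.-H. Lin, W.-K. Ma, W.-C. Li, C.-Y. Chi, and A. Ambikapathi, "Identifiability of the simplex volume minimization criterion for blind hyperspectral unmixing: The no-pure-pixel case," *IEEE Trans. Geosci. Remote Sens.*, vol. 53, no. 10, 2015.

[15] G. Barbarino, N. Gillis, and S. Saha, "Robustness of minimum-volume nonnegative matrix factorization under an expanded sufficiently scattered condition," arXiv:2511.04291, 2025.

[16] Y. Li, Y. Liang, and A. Risteski, "Recovery guarantee of non-negative matrix factorization via alternating updates," in *Proc. NIPS*, 2016.

[17] J. V. Burke and M. C. Ferris, "A Gauss–Newton method for convex composite optimization," *Math. Program.*, vol. 71, 1995.

[18] Y. Shitov, "The nonnegative rank of a matrix: Hard problems, easy solutions," *SIAM Rev.*, vol. 59, no. 4, 2017.

[19] A. Vandaele, "Strong NP-hardness of rank-2 nonnegative matrix factorization," arXiv:2610.21874, 2026.

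[20] G. Seraghiti, K. Dubrulle, A. Vandaele, and N. Gillis, "Nonnegative matrix factorization in the component-wise L1 norm for sparse data," arXiv:2603.29715, 2026.

[21] F. Ban, V. Bhattiprolu, K. Bringmann, P. Kolev, E. Lee, and D. P. Woodruff, "A PTAS for $\ell_p$-low rank approximation," in *Proc. SODA*, 2019.

[22] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," *J. ACM*, vol. 45, no. 3, 1998.

[23] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, vol. 27, no. 3, 1998.

[24] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, vol. 45, no. 4, 1998.

[25] U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy, "Interactive proofs and the hardness of approximating cliques," *J. ACM*, vol. 43, no. 2, 1996.

[26] S. Fiorini, V. Kaibel, K. Pashkovich, and D. O. Theis, "Combinatorial bounds on nonnegative rank and extended formulations," *Discrete Math.*, vol. 313, no. 1, 2013.
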